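# Tangent Bundle Convolutional Learning on Stratified Spaces: Junction Laws and a Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent bundle neural networks (TNNs) are implemented on a cellular sheaf built from a point cloud by local PCA. We determine the limit of this sheaf, and of the networks on it, when the points lie on a $d$-dimensional stratified space with nondegenerate junctions. The limit is a Connection Laplacian with explicit conditions on the strata of codimension one. For $n$ samples and neighborhood radius $\varepsilon$, it has three phases. If $n\varepsilon^{d+1}\to\infty$, signals cross the junctions by a gluing law computed from the tangent cone. If $n\varepsilon^{d+1}$ has a finite positive limit, sampling fluctuations add a deterministic absorption term. If $n\varepsilon^{d+1}\to0$, every non-flat junction becomes a Dirichlet wall, although the graph stays connected across it and the data are noiseless. On a polyhedron with obtuse edges, the method is therefore consistent if and only if $n\varepsilon^{d+1}\to\infty$. On a self-crossing Klein bottle it is never consistent. Finally, we give a modified sheaf that is consistent on every closed immersed manifold without self-tangencies.

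**Index Terms:** Tangent Bundle Neural Networks, Cellular Sheaves, Stratified Spaces, Vector Diffusion Maps, Spectral Convergence

## I. Introduction

Convolutional architectures now process data on graphs, manifolds and vector bundles. Much of their theory rests on one principle: an operator built from samples should approach an operator of the sampled space. This is what gives learned filters a meaning independent of the sample. For vector fields, Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1] defined TNNs through the Connection Laplacian and implemented them on the sheaf of Vector Diffusion Maps (VDM) [2].

Many domains of interest are not smooth manifolds. Manufactured shapes have edges, surfaces cross themselves, and data with several classes lie on intersecting manifolds. The work in [1] tested TNNs on an immersed Klein bottle, outside the scope of its theory, and left open the approximation of unions of manifolds and stratified spaces by cellular sheaves. Here we identify what the existing sheaf approximates on such spaces, and we construct one that recovers a union of manifolds.

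### A. Related Works

Singer and Wu proved pointwise [2] and spectral [3] convergence of VDM on smooth manifolds. The work in [4] gives spectral error bounds when the parallel transports are known, and [5] treats Hilbert bundles. In all of these, the base is smooth.

For scalar signals, graph Laplacians near edges and intersections were analyzed in [6], and spectral limits on unions of manifolds were obtained in [7], [8]. Local PCA was used to separate intersecting manifolds in [9]. Our second theorem borrows the idea of comparing neighboring PCA planes from that work. Scalar differential operators with junction conditions on open books are studied in [10]. These works do not involve transports estimated from the data, which cause the phenomena found here.

We use the variational scheme of [11], a coupling in the style of [12], and the compactness theorem of [13], [14]. The absorption term is akin to the extra potential of Cioranescu and Murat [15]. The duality between gradients and divergence-free fields that we use to compute it is classical in homogenization [16].

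### B. Contributions

We define a family of *junction Laplacians* $\Delta^\tau$, $\tau\in[0,\infty]$. Theorem 1 shows that the VDM Sheaf Laplacian, with estimated tangent planes and transports, converges to $\Delta^\tau$ with $\tau=\lim 1/(n\varepsilon^{d+1})$. Its eigenvalues, filters and networks all converge, provided that the number of neighbors grows faster than $\log n$. A single crease thus raises the number of neighbors needed for consistency beyond $n^{1/(d+1)}$. Scalar graph Laplacians have no such threshold.

We then compute the gluing law at creases and crossings. We also show that no orthogonal sheaf on the proximity graph can separate crossing sheets, and Theorem 2 gives a sheaf that does.

### C. Paper Outline

Section II introduces stratified spaces. Section III defines the limiting operators and networks, and Section IV states the convergence theorem. Section V treats creased and immersed manifolds, and Section VI concludes. Proofs are in the Appendix.

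## II. Preliminary Definitions

### A. Stratified Spaces

Throughout, $d\ge2$ and $\mathcal H^m$ is Hausdorff measure. We write $\operatorname{pol}(A)$ for the isometric factor in the polar decomposition of $A$, and we identify subspaces with their orthogonal projectors.

**Definition 1 (Stratified Space).** A stratified space is a set $X\subset\mathbb R^p$ that is a finite union of bi-Lipschitz images of $[0,1]^d$, with a decomposition $X=X^\circ\sqcup\Sigma\sqcup Z$ such that:

- $Z$ and $\Sigma\cup Z$ are closed, and $\mathcal H^{d-2}(Z)<\infty$.
- Near each point of $X^\circ$, $X$ is a smooth $d$-submanifold.
- Near each *junction point* $z\in\Sigma$, $X$ is a union of $k\ge1$ smooth $d$-submanifolds with boundary $\Sigma$, called *pages*. They meet only in $\Sigma$, and their inward unit conormals $\nu_1,\dots,\nu_k$ are distinct.

After a dilation, $\mu=\mathcal H^d|_X$ is a probability measure. It gives mass comparable to $r^d$ to small balls of radius $r$ centered in $X$. At $z\in\Sigma$ we set

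$$T=T_z\Sigma,\qquad S=\bigcup_j\mathbb R_+\nu_j,\qquad C=T+S .$$

We call $S$ the *star* and $C$ the *tangent cone*, and write $\xi=\xi_T+\xi_S$ for $\xi\in C$. Integrals over $S$, $\Sigma$ and $C$ use the Hausdorff measure of the corresponding dimension.

A *crease* has two conormals, at an angle $\alpha\in(0,\pi)$. A *crossing* has four conormals $\pm\nu_1,\pm\nu_2$, with $\nu_1,\nu_2$ at an angle $\alpha\in(0,\pi/2]$.

### B. Tangent Bundle Signals

Let $P(x)$ be the tangent plane at $x\in X^\circ$. A signal is a map $u\in L^2(X;\mathbb R^p)$ with $u(x)\in P(x)$, and $\nabla$ is the Levi-Civita connection of $X^\circ$. If $\nabla u\in L^2$, then $u$ has one trace on $\Sigma$ from each page.

## III. Convolutional Filters on Stratified Spaces

Fix $\beta>0$ and two kernels that are positive on $[0,1)$ and vanish on $(1,\infty)$. The graph kernel $\eta$ is continuous on $[0,1]$, with $\int_{\mathbb R^d}\eta(|h|)dh=1$. The PCA kernel $K$ is Lipschitz and nonincreasing on $[0,\infty)$. Put

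$$c_\eta=2\Big/\!\int_{\mathbb R^d}\eta(|h|)h_1^2\,dh,\qquad B(h)=K(|h|/\beta)\,hh^\top .$$

### A. Junction Laws

Fix $z\in\Sigma$. With infinitely many samples, local PCA on the tangent cone diagonalizes

$$\Gamma(\xi)=\int_C B(y-\xi)\,dy. \tag{1}$$

This matrix depends only on $\xi_S$. By symmetry, $T$ lies in one of its eigenspaces, with eigenvalue $\lambda_T(\xi)$.

We say that $z$ has a *gap* if the $d$-th largest eigenvalue of $\Gamma(\xi)$ exceeds the next one for all $\xi$. The leading $d$-dimensional eigenspace is then continuous in $\xi$, and it either contains $T$ or is orthogonal to $T$. Far out on page $j$ it equals $T\oplus\mathbb R\nu_j$. Hence it always equals $T\oplus\mathbb R\nu(\xi)$, for a continuous unit field $\nu$ on the star that is unique up to sign. Far out on page $j$ we have $\nu=\kappa_j\nu_j$, with $\kappa_j=\pm1$. Set

$$\gamma(z)=\min\{\langle\nu(\xi),\nu(\zeta)\rangle:\ |\xi-\zeta|\le1\}.$$

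**Definition 2 (Junction Law).** A point with a gap is *coherent* if $\gamma(z)>0$ and *frustrated* if $\gamma(z)<0$. A signal obeys the junction law at $z$ if its traces have the form

$$u_j=v_T+\kappa_jv_d\,\nu_j,\qquad j=1,\dots,k, \tag{2}$$

for some $v=(v_T,v_d)\in T\oplus\mathbb R\cong\mathbb R^d$, where $v_d=0$ if $z$ is frustrated. We then write $u(z)=v$.

We call $z$ *flat* if all pages have the same tangent plane at $z$, as happens at a boundary. Flat points are coherent. We use two nondegeneracy assumptions.

- **A1.** Every $z\in\Sigma$ is coherent or frustrated, and the flat points form an open subset of $\Sigma$.
- **A2.** For every $z\in\Sigma$, the pairs with $|\xi-\zeta|<1$ and $\nu(\xi)\perp\nu(\zeta)$ form a null set.

A2 is automatic at coherent points. Any closed exceptional set of finite $\mathcal H^{d-2}$ measure can be moved into $Z$.

### B. Junction Laplacians

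We next measure how one extra sample disturbs the transports. Let $f(\xi)$ be the $p\times d$ frame $(e_1,\dots,e_{d-1},\nu(\xi))$, where the $e_a$ are an orthonormal basis of $T$. For $y\in C$ and small $t$, let $P_t(\xi)$ be the leading eigenspace of $\Gamma(\xi)+tB(y-\xi)$, and put $O_t=\operatorname{pol}(P_tf)$. On the edge set

$$\mathcal G=\{(\xi,\zeta)\in C^2:\ |\xi-\zeta|<1,\ \langle\nu(\xi),\nu(\zeta)\rangle\ne0\}$$

define $R$ and $\omega_y$ by

$$\operatorname{pol}\big(O_t(\xi)^\top O_t(\zeta)\big)=R(\xi,\zeta)+t\,\omega_y(\xi,\zeta)+O(t^2). \tag{3}$$

Thus $R=\operatorname{diag}(1,\dots,1,\operatorname{sign}\langle\nu(\xi),\nu(\zeta)\rangle)$. Finally, put

$$Dw(\xi,\zeta)=w(\xi)-R(\xi,\zeta)w(\zeta),\quad q(\xi)=\int_C\eta(|\xi-y|)dy,\quad a(\xi,\zeta)=\frac{c_\eta\,\eta(|\xi-\zeta|)}{2q(\xi)q(\zeta)} .$$

**Definition 3 (Absorption Form).** For $v\in\mathbb R^d$,

$$Q_z(v)=\int_S\Big(\inf_w\iint_{\mathcal G}a\,|Dw-\omega_yv|^2\,d\xi\,d\zeta\Big)dy, \tag{4}$$

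where $w:C\to\mathbb R^d$ ranges over compactly supported Lipschitz maps.

**Proposition 1 (Positive Absorption).** Under A1, $Q_z$ is a quadratic form, locally bounded in $z$. It is zero at flat points and positive definite at all other points of $\Sigma$.

*Proof.* See Appendix A.

**Definition 4 (Junction Laplacian).** For $\tau\in[0,\infty]$, let

$$\mathcal E^\tau(u)=\int_{X^\circ}|\nabla u|^2d\mu+\tau\int_\Sigma Q_z(u(z))\,dz, \tag{5}$$

with $\infty\cdot0=0$. The domain consists of the signals that obey the junction law almost everywhere and make (5) finite. This form is densely defined, and it is closed by continuity of traces and Fatou's lemma. We denote its self-adjoint operator by $-\Delta^\tau$.

By Proposition 1, $\Delta^\infty$ has Dirichlet conditions at all non-flat junctions.

### C. Filters and Neural Networks

A filter is an operator $\hat h(-\Delta^\tau)$, where $\hat h$ is continuous on $[0,\infty)$ and has a finite limit at infinity. This includes the filters of [1] with integrable or finite impulse response. A TNN $\Psi(\Delta^\tau,\cdot)$ is a finite composition of layers

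$$u^b_{l+1}(x)=P(x)\,\sigma\Big(\sum_{a}\hat h_l^{b,a}(-\Delta^\tau)u_l^a(x)\Big), \tag{6}$$

with $\sigma:\mathbb R^p\to\mathbb R^p$ Lipschitz. The non-linearity acts in the ambient space, so no choice of tangent frames is involved.

## IV. Discretization and Convergence

### A. The VDM Sheaf

Let $x_1,\dots,x_n$ be independent samples from $\mu$. The graph radius is $\varepsilon=\varepsilon_n$ and the PCA radius is $\beta\varepsilon$; the scale parameters in [1] are the squares of these radii. Put $N=n\varepsilon^d$, which is the order of the number of neighbors.

The stalk $P_i$ is a leading $d$-dimensional eigenspace of

$$\Gamma_i=\frac1N\sum_jB\big((x_j-x_i)/\varepsilon\big).$$

The transport $R_{ij}:P_j\to P_i$ is the polar factor of the orthogonal projection. Ties are broken by any measurable rule with $R_{ji}=R_{ij}^\top$. Let

$$\eta_{ij}=\eta(|x_i-x_j|/\varepsilon),\qquad q_i=\frac1N\sum_j\eta_{ij},\qquad m_i=\frac1N\sum_j\frac{\eta_{ij}}{q_iq_j}.$$

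Up to the constant $c_\eta$, the normalized Sheaf Laplacian of [1], [2] is

$$(\Delta_nu)_i=\frac{c_\eta}{\varepsilon^2Nm_i}\sum_j\frac{\eta_{ij}}{q_iq_j}(R_{ij}u_j-u_i). \tag{7}$$

A signal $\mathbf F$ is sampled as $(\Omega_n\mathbf F)_i=P_i\mathbf F(x_i)$. The discretized network $\Psi(\Delta_n,\cdot)$ is given by (6) with $\Delta_n$ and $P_i$.

### B. The Three Limits

**Theorem 1.** Let $X$ satisfy A1, and suppose that

$$\varepsilon\to0,\qquad \frac{n\varepsilon^d}{\log n}\to\infty,\qquad \tau_n:=\frac1{n\varepsilon^{d+1}}\to\tau\in[0,\infty].$$

If $0<\tau<\infty$, assume A2 as well. Then $\Delta^\tau$ has compact resolvent, and the following limits hold in probability.

1. For every $m$, the $m$-th smallest eigenvalue of $-\Delta_n$ converges to that of $-\Delta^\tau$.
2. For every TNN $\Psi$ and all input signals $\mathbf F$,

$$\frac1n\sum_{i=1}^n\big|\Psi(\Delta_n,\Omega_n\mathbf F)_i-\Psi(\Delta^\tau,\mathbf F)(x_i)\big|^2\to0. \tag{8}$$

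*Proof.* See Appendix B.

**Remark 1.** The threshold has a simple origin. On a smooth sheet, nearby samples are almost coplanar, so fluctuations in their density hardly move the PCA plane. Near a junction the pages compete, and the plane fluctuates by $N^{-1/2}$. The resulting random holonomy costs energy $\varepsilon^{-2}N^{-1}$ per unit volume, in a layer of width $\varepsilon$. The product is $\tau_n$. Proposition 1 says that no adjustment of a nonzero signal avoids this cost.

## V. Consistency on Creased and Immersed Manifolds

### A. Creases and Crossings

**Proposition 2 (Explicit Laws).** For all $d\ge2$, $K$ and $\beta$, every crease or crossing with $\alpha\ne\pi/2$ has a gap. Moreover:

1. An obtuse crease is coherent, and (2) matches $\nu_1$ with $-\nu_2$. This is the intrinsic gluing, obtained by unfolding.
2. At an acute crease, (2) matches $\nu_1$ with $+\nu_2$. The crease is frustrated if $\alpha$ is close enough to $\pi/2$.
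3. A crossing is coherent. The signal is continuous along each sheet, and its values on the two sheets are identified by the rotation about $T$ through the acute angle.

*Proof.* See Appendix C.

**Corollary 1 (Sharp Threshold).** Suppose that $\Sigma\neq\emptyset$ consists of obtuse creases, as on a regular dodecahedron. Let $\varepsilon\to0$ and $N/\log n\to\infty$. The discretized TNNs converge to those of the intrinsic Connection Laplacian $\Delta^0$ if and only if $n\varepsilon^{d+1}\to\infty$. If $n\varepsilon^{d+1}\to0$, the limiting networks process each face separately, with Dirichlet conditions.

*Proof.* Apply Theorem 1 along subsequences on which $\tau_n$ converges. By Proposition 1, $\Delta^\tau\ne\Delta^0$ for $\tau>0$, so their heat filters differ. ∎

Now consider the figure-eight Klein bottle, with cross-section $(\sin t,\sin2t)$. Its sheets cross along a circle at the angle $\arccos(3/5)$, so Theorem 1 applies. The sheets are glued, glued with absorption, or cut along the circle, according to $\tau$. None of these limits is the Connection Laplacian of the Klein bottle.

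**Remark 2.** Learning other orthogonal transports cannot repair this. Every orthogonal sheaf satisfies

$$\big||u_i|-|u_j|\big|\le|u_i-R_{ij}u_j|. \tag{9}$$

Apply Step 4 of Appendix B to the scalar signal $|u_i|$, with all transports equal to $1$. It shows that every limit of bounded-energy signals has the same length on all pages of a junction. Smooth fields on an immersed manifold obey no such constraint.

### B. A Consistent Sheaf for Immersions

We therefore allow zero stalks. Compute the $P_i$ with a smaller PCA radius $\rho$, and apply two tests:

- Keep node $i$ if all samples within distance $\rho$ of $x_i$ lie within distance $\rho^{7/4}$ of $x_i+P_i$.
- Keep an edge between kept nodes if $\|P_i-P_j\|\le\varepsilon^{1/2}$.

The *trimmed* Sheaf Laplacian is (7) on the remaining graph.

**Theorem 2.** Let $\iota:\mathcal M\to\mathbb R^p$ be a smooth immersion of a closed, possibly disconnected $d$-manifold of unit volume. Assume that distinct points with the same image have distinct tangent planes. Suppose that only the images of $n$ independent uniform samples are observed, and that

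$$\varepsilon\to0,\qquad\rho/\varepsilon\to0,\qquad n\rho^d/\log n\to\infty.$$

Then the fraction of kept nodes tends to one in probability. Both conclusions of Theorem 1 hold for the trimmed Sheaf Laplacian and the Connection Laplacian of $\mathcal M$, with (8) summed over the kept nodes.

*Proof.* See Appendix D.

## VI. Conclusions

We identified the limit of the VDM sheaf and its networks on stratified spaces with nondegenerate junctions. Geometry determines a gluing law, while the number $n\varepsilon^{d+1}$ determines how much signal the junctions absorb. Two local tests restore the intrinsic limit on immersed manifolds, including transverse unions.

Theorem 1 concerns uncentered PCA with a fixed ratio of the two radii. It does not cover junctions where the gap closes along a whole stratum, such as the edges of a cube. Those junctions, strata of mixed dimension, and convergence rates remain open.

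## Appendix

### A. Proof of Proposition 1

Fix $z$. Choose $\delta_0\in(0,1/2)$ such that $\langle\nu(\xi),\nu(\zeta)\rangle\ge1/2$ whenever $|\xi-\zeta|\le\delta_0$, and call such pairs *short*.

**A formula for $\omega$.** Let $P^\perp$ be the complement of $T\oplus\mathbb R\nu(\xi)$. First-order perturbation theory gives $O_t=f+tG+O(t^2)$, where $G$ takes values in $P^\perp$ and has $a$-th column

$$(\lambda_T-\Gamma(\xi))^{-1}P^\perp B(y-\xi)e_a,\qquad a<d.$$

Define the vector in $T$

$$b_y(\xi,\zeta)=K(|y-\xi|/\beta)\,\big\langle(\lambda_T-\Gamma(\xi))^{-1}P^\perp(y-\xi),\,\nu(\zeta)\big\rangle\,(y-\xi)_T .$$

The derivative $M'$ of $M=O_t(\xi)^\top O_t(\zeta)$ at $t=0$ has zero $T\times T$ block. Its off-diagonal blocks are $b_y(\xi,\zeta)$ and $b_y(\zeta,\xi)^\top$. When $\langle\nu(\xi),\nu(\zeta)\rangle>0$, the derivative of the polar factor solves $\omega M+M\omega=M'-M'^\top$. Hence

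$$\omega_yv=\big(v_d\,\ell,\,-\langle\ell,v_T\rangle\big),\qquad \ell=\frac{b_y(\xi,\zeta)-b_y(\zeta,\xi)}{1+\langle\nu(\xi),\nu(\zeta)\rangle}. \tag{10}$$

For a negative inner product, replace $\nu(\zeta)$ by $-\nu(\zeta)$ and multiply on the right by $R$.

Thus $\omega$ is bounded, locally uniformly in $z$. It vanishes when $\nu(\xi)=\nu(\zeta)$, and also when $|y-\xi|>1+\beta$. In particular, it vanishes for large $|y_S|$. The integrand in (4) is a squared distance to a linear subspace. So $Q_z$ is a locally bounded quadratic form, and it is zero at flat points.

**Positivity.** Suppose $Q_z(v)=0$ with $v\neq0$. For almost every $y\in S$, the field $F=\omega_yv$ is a limit of fields $Dw$. Therefore

$$F(\xi,\zeta)=F(\xi,\xi')+F(\xi',\zeta)$$

for almost all triples with short sides. By continuity and translation invariance, this holds for all such triples and all $y\in C$.

Since $F(\xi,\xi')=0$ when $\xi-\xi'\in T$, small translations of either argument along $T$ leave $F$ unchanged. As $F$ has bounded support, it vanishes for $|\xi-\zeta|<\delta_0/2$. The set of vectors $\ell$ arising from these pairs and all $y$ is invariant under the orthogonal group of $T$. So (10) and $v\ne0$ force all of them to vanish, and $b_y(\xi,\zeta)=b_y(\zeta,\xi)$.

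The left side does not depend on $\zeta_T$, and the right side does not depend on $\xi_T$. Thus $b_y(\xi,\zeta)$ is locally constant in $\xi_T$. It has bounded support in that variable, so it is zero.

The vectors $y-\xi$ with $|y-\xi|<\beta$ span the range $W(\xi)$ of $\Gamma(\xi)$. We conclude that $\nu(\zeta)\perp W(\xi)\cap P^\perp$. Now $W(\xi)$ is the span of the pages at distance less than $\beta$ from $\xi$, so it can only shrink as $\xi$ moves outward along a leg of the star. If $\zeta$ lies slightly beyond $\xi$ on a leg, then $\nu(\zeta)\in W(\zeta)\subset W(\xi)$, and hence $\nu(\zeta)=\nu(\xi)$. Therefore $\nu$ is constant and $z$ is flat. ∎

### B. Proof of Theorem 1

We use the following compactness theorem [13], [14].

**Nonlocal compactness.** Let $V\subset\mathbb R^d$ be a box, $\delta>0$ and $\varepsilon\to0$. Suppose that both $\|g_n\|_{L^2(V)}$ and

$$\varepsilon^{-d-2}\iint_{x,y\in V,\ |x-y|<\delta\varepsilon}|g_n(x)-g_n(y)|^2\,dx\,dy$$

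are bounded. Then $(g_n)$ is precompact in $L^2(V)$, and its limit points lie in $H^1(V)$.

We also need a dual formula for (4). A *cycle* is a bounded field $\psi:\mathcal G\to\mathbb R^d$, compactly supported in $\mathcal G$, such that $\iint\psi\cdot Dw=0$ for every $w\in L^2_{\rm loc}(C)$.

**Lemma 1.** For $F\in L^2(\mathcal G,a)$ and $w$ as in (4),

$$\inf_w\iint a|Dw-F|^2=\sup_{\psi\text{ cycle}}\iint\Big(-2\psi\cdot F-\frac{|\psi|^2}a\Big).$$

*Proof.* The fields $Dw$ and $\psi/a$ are orthogonal in $L^2(\mathcal G,a)$. It suffices to show that a field $F$ orthogonal to both families is zero. Since $D$ is bounded, such an $F$ is orthogonal to $D(L^2(C))$.

Let $C_m=C\cap\{|\xi|\le m\}$. Let $\mathcal G_m$ consist of the pairs in $C_m$ with $|\xi-\zeta|\le1-1/m$ and $|\langle\nu(\xi),\nu(\zeta)\rangle|\ge1/m$. For $m\geq2$, consider $D:L^2(C_m)\to L^2(\mathcal G_m)$ with unweighted measures. The operator $D^*D$ is multiplication by a function bounded away from zero, minus an integral operator with bounded kernel. Hence $D$ has closed range, and the projection onto that range preserves boundedness. Cycles are therefore dense in $\ker D^*$, and $F=Dw_m$ on $\mathcal G_m$ for some $w_m$.

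Short pairs determine $w_m$ up to a constant. The admissible constants form a decreasing sequence of nonempty affine subspaces of $\mathbb R^d$, which stabilizes. So $F=Dw$ on $\mathcal G$ for some $w\in L^2_{\rm loc}$.

For small $h\in T$, average the identity $w(\xi+h)-w(\xi)=F(\xi+h,\zeta)-F(\xi,\zeta)$ over $|\zeta-\xi|<\delta_0/2$. This shows that $w(\cdot+h)-w\in L^2(C)$. Thus $F(\cdot+h,\cdot+h)-F$ lies in $D(L^2(C))$. By translation invariance it is also orthogonal to that space, so it vanishes. A square-integrable field invariant along $T\neq0$ is zero. ∎

**Step 1: Reductions.** We use countably many random sequences, each of which is bounded or convergent in probability. We may treat them as ordinary bounded or convergent sequences. Indeed, suppose an error in the theorem exceeds $\delta$ with probability greater than $\delta$ along a subsequence. After discarding events of total probability less than $\delta$, a diagonal choice of outcomes retains this error and has all the stated bounds and limits.

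Choose $r=o(\varepsilon)$ with $nr^d/\log n\to\infty$. Partition $X$ into the Voronoi cells of a maximal $r$-separated set. By Chernoff's bound, every cell contains $1+o(1)$ times its expected number of samples. Dividing each cell equally among its samples gives a map $\pi_n:X\to\{x_i\}$ such that, uniformly,

$$|\pi_nx-x|=o(\varepsilon),\qquad \mu(\pi_n^{-1}x_i)=(1+o(1))/n. \tag{11}$$

Consequently $q_i$ and $m_i$ are bounded above and below, and they tend to $1$ locally uniformly on $X^\circ$.

The operator $-\Delta_n$ is self-adjoint for the norm $\|u\|_n^2=n^{-1}\sum m_i|u_i|^2$. With $\bar u=u\circ\pi_n$, its quadratic form is

$$\mathcal E_n(u)=\varepsilon^{-d-2}\iint a_n(x,y)\,|\bar u(x)-R_{ij}\bar u(y)|^2\,d\mu(x)d\mu(y). \tag{12}$$

Here $x_i=\pi_nx$, $x_j=\pi_ny$, and $a_n=(1+o(1))c_\eta\eta_{ij}/(2q_iq_j)$.

The estimates in Steps 2 and 3 are uniform on compact subsets of $X\setminus Z$.

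**Step 2: Transports away from junctions.** Because the conormals are distinct, there is $L_0$ such that a point at distance more than $L_0\varepsilon$ from $\Sigma$ sees only its own sheet within radius $(2+\beta)\varepsilon$. At such a sample, the tangential block of $\Gamma_i$ is bounded below and the other blocks are $O(\varepsilon)$. Hence $P_i=P(x_i)+O(\varepsilon)$.

Given a smooth orthonormal tangent frame $f$, put

$$O_i=\operatorname{pol}(P_if(x_i)),\qquad c_i=O_i^\top u_i,\qquad \hat R_{ij}=O_i^\top R_{ij}O_j=\operatorname{pol}(O_i^\top O_j). \tag{13}$$

The difference $O_i-f(x_i)$ is a normal term of size $O(\varepsilon)$, plus $O(\varepsilon^2)$. Thus $O_i^\top O_j=f(x_i)^\top f(x_j)+O(\varepsilon^2)$ on edges. In local coordinates,

$$\hat R_{ij}=I+(f^\top df)(x_j-x_i)+O(\varepsilon^2), \tag{14}$$

where $f^\top df$ is the Levi-Civita connection form.

**Step 3: Transports near junctions.** Take volume-preserving coordinates on $\Sigma$, and use distance from $\Sigma$ as the last coordinate on each page. Magnify these coordinates by $1/\varepsilon$, and call the resulting points $\xi,\zeta,y$. Let $z$ be the point of $\Sigma$ with coordinate $\varepsilon\xi_T$. The differential of the chart identifies the magnified space near $\xi$ with the tangent cone at $z$. All objects of Section III are evaluated at this $z$.

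A *layer* is a set $\{|\xi_S|\le L\}$, where $L>L_0$ is fixed and large enough to contain the supports under discussion. In a layer, bounded distances and volume densities agree with those of the cone up to $O(\varepsilon)$. For a coordinate box $U\subset\Sigma$, write

$$\langle\!\langle F\rangle\!\rangle=\varepsilon^{d-1}\iint F(\xi,\zeta)\,d\xi\,d\zeta,$$

integrating over pairs in the layer with $\varepsilon\xi_T\in U$ and $|\xi-\zeta|\le2$.

In (13), use the cone frame $f(\xi)$ when $|\xi_S|\le L_0$. Farther out on page $j$, use a smooth extension of $(e_1,\dots,e_{d-1},\kappa_j\nu_j)$. In any layer, this frame differs from the cone frame by $O(\varepsilon)$. Extend $c$ and $\hat R$ through $\pi_n$, and absorb the Jacobians into $a_n$. The layer contributes

$$\varepsilon^{-1}\langle\!\langle a_n|c(\xi)-\hat Rc(\zeta)|^2\rangle\!\rangle \tag{15}$$

to (12). The weights $a_n$ are bounded and tend to $a$, locally uniformly off $\{|\xi-\zeta|=1\}$.

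*Fluctuations.* Let $y_l$ be the magnified samples, and set

$$\mathcal W(g)=N^{-1/2}\sum_l\big(g(y_l)-\mathbb Eg(y_l)\big).$$

Consider uniformly bounded functions whose supports lie in a layer and have bounded diameter. Rosenthal's inequality and a direct computation give

$$\mathbb E|\mathcal W(g)|^m\le C_m\|g\|_\infty^m,\qquad \mathbb E\,\mathcal W(g)\mathcal W(g')=\int gg'+O(\varepsilon). \tag{16}$$

Fourth cumulants are $O(1/N)$. So the covariance of two products $\mathcal W(g)\mathcal W(g')$ tends to zero when they involve disjoint regions.

For a kernel $H_y(\xi,\zeta)$, let $\mathcal WH$ denote $\mathcal W$ applied in the variable $y$. Suppose that $H,H'$ are bounded, invariant under simultaneous translations along $T$, and have bounded support modulo these translations. They may depend measurably on $z$. Then Fubini's theorem and Chebyshev's inequality give

$$\langle\!\langle\mathcal WH\cdot\mathcal WH'\rangle\!\rangle\to\int_U\!\int_S\!\iint H_y\cdot H'_y\,d\xi\,d\zeta\,dy\,dz,\qquad \langle\!\langle|\mathcal WH|^4\rangle\!\rangle=O(1). \tag{17}$$

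If $\xi\mapsto g_\xi$ is Lipschitz in the supremum norm, then (16) and Kolmogorov's criterion bound all moments of the $C^{1/2}$ norm of $\mathcal W(g_\xi)$ on unit balls. By (11), with $\xi'$ the sample assigned to $\xi$,

$$\langle\!\langle|\mathcal W(g_{\xi'})-\mathcal W(g_\xi)|^4\rangle\!\rangle\to0. \tag{18}$$

*Linearization.* Since $B$ is Lipschitz, the PCA matrix at $\xi'$ is

$$\Gamma(\xi')+O(\varepsilon)+N^{-1/2}\mathcal W(g_{\xi'}),$$

where $g_\xi(y)=B(y-\xi)+O(\varepsilon)$ is Lipschitz in $\xi$. By (11), this matrix is also $\Gamma(\xi')+o(1)$ uniformly.

Fix $\delta>0$ and consider pairs with $|\langle\nu(\xi),\nu(\zeta)\rangle|\ge\delta$. On these pairs, $\hat R$ is a smooth function of the two PCA matrices and the two frames. Its unperturbed value is $R(\xi',\zeta')$, which equals $R(\xi,\zeta)$ exactly for large $n$. Thus $\hat R=R+o(1)$ uniformly. Taylor's formula, (16) and (18) give, on these pairs,

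$$\hat R-R=N^{-1/2}(\mathcal W\omega+r_n)+O(\varepsilon),\qquad\langle\!\langle|r_n|^4\rangle\!\rangle\to0. \tag{19}$$

For $v$ allowed by the junction law, we also have, on *all* edges,

$$|\hat Rv-v|\le(N^{-1/2}Y_n+O(\varepsilon))|v|,\qquad\langle\!\langle Y_n^4\rangle\!\rangle=O(1). \tag{20}$$

At coherent points this follows from (19). At frustrated points $v\in T$, so $O_iv$ and $O_jv$ both equal $v$ up to an error of the stated size. It then suffices to use

$$|R_{ij}u-u|\le\sqrt2\operatorname{dist}(u,P_i),\qquad u\in P_j,$$

which follows from $\langle R_{ij}u,u\rangle\ge|P_iu|^2$.

Along flat junctions, the PCA estimate of Step 2 applies and gives $\hat R=I+O(\varepsilon)$.

**Step 4: Compactness and traces.** Suppose that $\mathcal E_n(u_n)+\|u_n\|_n^2$ is bounded. By (9) and nonlocal compactness on each bi-Lipschitz cube, $|\bar u_n|$ is precompact in $L^2(X)$. So $|\bar u_n|^2$ is uniformly integrable. By (14), nonlocal compactness also applies to the coefficients $c_n$ in charts of $X^\circ$. Along a subsequence, therefore, $\bar u_n\to u$ in $L^2(X)$, where $u$ is a signal.

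On page $j$, let $g_n$ be $c_n$ outside a layer, translated so that the edge of the layer lies on $\Sigma$. Mollify $g_n$ with a one-sided smooth kernel at scale $\delta\varepsilon$, for a small fixed $\delta$. By the energy bound and Cauchy–Schwarz, the result is bounded in $H^1$ and differs from $g_n$ by $O(\varepsilon)$ in $L^2$. The trace map from $H^1$ to $L^2(U)$ is compact, and

$$\varepsilon^{-1}\int_U\int_0^{L\varepsilon}|g(x,t)-g(x,0)|^2dt\,dx\le L^2\varepsilon\|\nabla g\|_{L^2}^2 .$$

Let $v^j(z)$ be the trace of the coefficients of $u$ on page $j$. We have shown that $c_n\to v^j$, in the norm $\langle\!\langle|\cdot|^2\rangle\!\rangle^{1/2}$, over a unit interval far out on leg $j$.

By (15), $\langle\!\langle a_n|c_n(\xi)-\hat Rc_n(\zeta)|^2\rangle\!\rangle=O(\varepsilon)$, and $\hat R=I+o(1)$ on short pairs. Averaging over $\zeta$ extends the convergence from an interval of the star to its $\delta_0/2$-neighborhood. Finitely many such steps cover the layer on all legs. Hence all the $v^j$ equal one vector $u(z)$, and

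$$\langle\!\langle|c_n-u(z)|^2\rangle\!\rangle\to0. \tag{21}$$

At a frustrated point, $R=\operatorname{diag}(1,\dots,1,-1)$ on an open set of edges. This forces the last component of $u(z)$ to vanish. So $u$ obeys the junction law.

**Step 5: Lower bound.** We show that $\liminf\mathcal E_n(u_n)\ge\mathcal E^\tau(u)$. Regard (12) as the total mass of a measure in the variable $x$. Pass to a subsequence that realizes the lower limit and along which these measures converge weakly to a measure $\mathfrak e$.

In a chart of $X^\circ$, consider the quotients $\varepsilon^{-1}(\hat Rc_n(x+\varepsilon h)-c_n(x))$. They are bounded in $L^2$ on compact subsets of $\{(x,h):|h|<1\}$, with $|h|$ measured by the metric at $x$. By (14), they converge in distributions to the coefficients of $\nabla_hu$. Weak lower semicontinuity and the definition of $c_\eta$ give $\mathfrak e\ge|\nabla u|^2\mu$ on $X^\circ$.

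Next fix $z_0\in\Sigma$. Let $y\mapsto\psi_y$ be a compactly supported step function on $S$ whose values are cycles at $z_0$. Extend it to $y\in C$ by translation. Its values remain cycles for $z$ near $z_0$, because $R$ is locally constant. On that neighborhood, the function

$$g_\psi(z,v)=\int_S\iint\Big(-2\psi_y\cdot\omega_yv-\frac{|\psi_y|^2}{a}\Big)d\xi\,d\zeta\,dy$$

is continuous. By Lemma 1 and the continuity of $\omega_y$ in $y$, we have $\sup_\psi g_\psi(z,v)=Q_z(v)$. By the Lindelöf property, one countable family of $\psi$ realizes this supremum for all $(z,v)$.

Let $U$ be a rational box with closure in the neighborhood. The random field

$$\Theta_n=\mathcal W\big(\mathbf 1_{\{\varepsilon y_T\in U\}}\psi_y\big)$$

is a superposition of cycles, so $\iint\Theta_n\cdot Dc_n=0$ exactly. In the next two displays we integrate over its whole support. The boundary strip of $U$ has relative size $O(\varepsilon)$ and does not affect (17). From (17), (19) and (21),

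$$\begin{aligned}\varepsilon^{-1/2}\langle\!\langle\Theta_n\cdot(c_n(\xi)-\hat Rc_n(\zeta))\rangle\!\rangle&=-\varepsilon^{-1/2}\langle\!\langle\Theta_n\cdot(\hat R-R)c_n(\zeta)\rangle\!\rangle\\&=-\sqrt{\tau_n}\Big(\int_U\!\int_S\!\iint\psi_y\cdot\omega_yu(z)+o(1)\Big)+O(\sqrt\varepsilon).\end{aligned}$$

Here the fourth-moment bounds allow us to replace $c_n$ by $u(z)$. They also allow us to approximate $u(z)$ in $L^2(U)$ from a fixed countable family of continuous functions before applying (17). Likewise,

$$\langle\!\langle|\Theta_n|^2/a_n\rangle\!\rangle\to\int_U\!\int_S\!\iint|\psi_y|^2/a .$$

Use the inequality $a_n|F|^2\ge2\sqrt{\tau_n}\,\Theta_n\cdot F-\tau_n|\Theta_n|^2/a_n$ with $F=\varepsilon^{-1/2}(c_n(\xi)-\hat Rc_n(\zeta))$. It bounds the layer energy below by

$$\tau_n\Big(\int_Ug_\psi(z,u(z))\,dz+o(1)\Big)-O(N^{-1/2}).$$

If $\tau<\infty$, then $\mathfrak e(\bar U)\ge\tau\int_Ug_\psi$ for all these boxes. So the density of $\mathfrak e|_\Sigma$ is at least $\tau g_\psi$ almost everywhere. Taking the countable supremum gives $\mathfrak e(\Sigma)\ge\tau\int_\Sigma Q_z(u(z))dz$.

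If $\tau=\infty$, bounded energy forces $\int_Ug_\psi\le0$ for all $U$ and $\psi$. Hence $Q_z(u(z))=0$ almost everywhere. In both cases the lower bound follows.

**Step 6: Upper bound.** We first identify a dense subspace of the form domain. Truncating the length of a signal preserves (2), because all its traces have equal length. So bounded signals are dense.

Cover $Z$ by finitely many balls of arbitrarily small radii $r_b$, with $\sum r_b^{d-2}$ bounded. The associated Lipschitz cutoffs have bounded Dirichlet energy and tend to $1$ off $Z$. By Mazur's lemma, bounded signals that vanish near $Z$ are dense.

Now localize by a partition of unity. In a junction chart, subtracting the coefficients on the first page from those on any other page leaves a function with zero trace. We may therefore assume that $u$ is smooth up to the boundary on each page and still obeys the junction law. If $\tau=\infty$, we may also assume that $u$ vanishes near the non-flat junctions. Fix a countable dense family of such signals.

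For each such $u$ and each rational $\delta>0$, we construct $u_n$ with

$$\bar u_n\to u,\qquad\limsup\mathcal E_n(u_n)\le\mathcal E^\tau(u)+\delta. \tag{22}$$

Start with $u_{n,i}=O_ic(x_i)$, where $c$ denotes the coefficients of $u$. This does not depend on the choice of frames. By (14) and dominated convergence, the energy outside the layer tends to $\int|\nabla u|^2$.

In the layer, $c=u(z)+O(\varepsilon)$. By (15) and (20), the energy there is $O(\tau_n+\varepsilon)$, and it is $O(\varepsilon)$ at flat junctions. This proves (22) for $\tau=0$ and for $\tau=\infty$.

Let $0<\tau<\infty$. At each $z_0$, choose a compactly supported step function $y\mapsto w_y$ on $S$ that nearly attains (4) for $v=u(z_0)$, and extend it by translation. By A2 and dominated convergence, its cost is continuous in $z$. Choose Lebesgue points $z_0$ of $Q_z(u(z))$ and apply Vitali's covering theorem. We obtain finitely many disjoint closed boxes $U$, each with one such $w$, that cover all but an arbitrarily small part of $\Sigma\cap\operatorname{supp}u$. Their total cost exceeds $\int_\Sigma Q_z(u(z))dz$ by arbitrarily little.

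For each box, add to the coefficients at the samples the corrector

$$N^{-1/2}\,\mathcal W\big(\mathbf 1_{\{\varepsilon y_T\in U\}}w_y\big),$$

whose $L^2$ norm tends to zero. Fix $\delta'>0$. On edges with $|\langle\nu(\xi),\nu(\zeta)\rangle|\ge\delta'$, (18) and (19) give

$$\varepsilon^{-1/2}\big(c_n(\xi)-\hat Rc_n(\zeta)\big)=\sqrt\tau\;\mathcal W\big(Dw_y-\omega_yu(z)\big)+o(1)$$

in the norm $\langle\!\langle|\cdot|^2\rangle\!\rangle^{1/2}$. By (17), the limiting energy of these edges is at most $\tau$ times the chosen cost.

By (20) and Cauchy–Schwarz, the remaining edges and the uncovered part of $\Sigma$ contribute at most a constant times the square root of their measure. For the uncovered part, the constant does not depend on the correctors. For the remaining edges, the measure tends to zero with $\delta'$, by A2. This proves (22).

**Step 7: Conclusion.** Let $J_nu=\theta_n\bar u$, where $\theta_n^2=m_i/(n\mu(\pi_n^{-1}x_i))$ on $\pi_n^{-1}x_i$. This is an isometry into $L^2(X;\mathbb R^p)$. The factor $\theta_n$ is bounded above and below and tends to $1$ almost everywhere. Set

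$$G_n=J_n(1-\Delta_n)^{-1}J_n^*,\qquad G=(1-\Delta^\tau)^{-1}P .$$

Suppose $g_n\rightharpoonup g$. The signal $(1-\Delta_n)^{-1}J_n^*g_n$ minimizes

$$\mathcal E_n(u)+\|u\|_n^2-2\langle g_n,J_nu\rangle .$$

By Steps 4–6, these minimizers converge strongly to the unique minimizer of the limiting functional. Thus $G_ng_n\to Gg$. It follows that $G$ is compact and $\|G_n-G\|\to0$, which proves the first claim.

Every filter is a constant plus $\varphi(G)$, with $\varphi$ continuous and $\varphi(0)=0$. Filters therefore preserve the convergence $\bar u_n\to u$. The non-linearity does too, because $\sigma$ is Lipschitz and the estimated planes converge on $X^\circ$. Finally, $g\circ\pi_n\to g$ for each fixed $g\in L^2$, by approximation with continuous functions and Markov's inequality. Applying this to the inputs and to the limiting outputs gives (8). ∎

### C. Proof of Proposition 2

Identify the plane of the conormals with $\mathbb C$, so that $\nu_1=1$ and $\nu_2=e^{i\alpha}$. By symmetry, it suffices to consider $\xi=s\nu_1$ with $s\ge0$. Write $h=y-\xi$ for $y\in S$, and set

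$$K_1(r)=\int_TK\big(\sqrt{r^2+|x|^2}/\beta\big)dx,\qquad K_2(r)=\int_TK\big(\sqrt{r^2+|x|^2}/\beta\big)x_1^2\,dx .$$

Integration by parts gives $K_2'=-rK_1$. The matrix $\Gamma(\xi)$ is the direct sum of $\lambda_TI$ on $T$, a block $\Gamma_0=\int_SK_1(|h|)hh^\top$ on $\mathbb C$, and zero. A second integration by parts, along the legs, gives

$$\lambda_T=\int_SK_2(|h|)=\sum_j\int_{\text{leg }j}K_1(|h|)\langle h,\nu_j\rangle^2+K_2(s)\Big\langle\xi,\sum_j\nu_j\Big\rangle .$$

The last term is nonnegative. On the legs parallel to $\nu_1$ we have $\langle h,\nu_2\rangle^2=\cos^2\!\alpha\,|h|^2$. Hence $\lambda_T>\langle\Gamma_0\nu_2,\nu_2\rangle$, so $\lambda_T$ exceeds the smaller eigenvalue of $\Gamma_0$. The gap therefore holds whenever the complex number

$$\Lambda=\int_SK_1(|h|)\,h^2$$

is nonzero. In that case $\nu(\xi)$ is parallel to $\sqrt\Lambda$.

Write $\Lambda=A+\Lambda'$, where $A>0$ comes from the legs parallel to $\nu_1$. Since $K_1$ is strictly decreasing on $[0,\beta]$, it is a positive mixture of indicators of discs, with radii filling that interval. Consider one disc and scale its radius to $1$.

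Its contribution to $A$ is $(1+r^3)/3$, where $r=\min(s,1)$ for a crease and $r=1$ for a crossing. The other page or sheet either misses the disc or meets it in a segment with endpoints $|h_+|=1$ and $|h_-|=r$. That segment contributes $e^{-i\alpha}(h_+^3-h_-^3)/3$. Thus $|\Lambda'|\le A$. The inequality is strict for $s>0$, because small discs meet only the first sheet.

At $s=0$ we have $\Lambda=A(1+e^{2i\alpha})$. So $\operatorname{Re}\Lambda>0$ for all $s$ when $\alpha\neq\pi/2$. This proves the gap. It also shows that $\nu$ is never orthogonal to the leg on which it is evaluated, so $\kappa_j=\operatorname{sign}\langle\nu(0),\nu_j\rangle$.

*Obtuse creases.* Here $\nu(0)$ is parallel to $\nu_1-\nu_2$, so $\kappa_1=-\kappa_2$. Up to sign, every $h$ lies in the acute cone generated by $\nu_1$ and $-\nu_2$. The squares $h^2$ lie in a convex cone, so $\pm\nu$ lies in that same acute cone. By continuity the sign is constant, and $\gamma>0$.

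*Acute creases.* Here $\nu(0)$ is parallel to $\nu_1+\nu_2$, so we may take $\kappa_1=\kappa_2=1$. At $\alpha=\pi/2$,

$$\Lambda=-2is\int_0^\infty tK_1(t)\,dt+O(s^2).$$

Fix a small $s>0$, and let $\alpha$ increase to $\pi/2$. Then $\nu(s\nu_1)$ is close to $(\nu_1-\nu_2)/\sqrt2$, while $\nu(s\nu_2)$ is close to its negative. So $\gamma<0$.

*Crossings.* By reflection symmetry of the second line, $\Lambda'=xe^{2i\alpha}$ with $x$ real and $-A<x\le A$. Thus $\operatorname{Re}(e^{-i\alpha}\Lambda)=(A+x)\cos\alpha>0$. On all four legs, $\nu$ makes an angle less than $\pi/4$ with $\nu_1+\nu_2$. Hence $\gamma>0$, and far from the junction $\nu$ equals $\nu_1$ on the first sheet and $\nu_2$ on the second. ∎

### D. Proof of Theorem 2

The map $\iota$ embeds all balls of some fixed radius. By compactness, points of $\mathcal M$ at least this far apart whose images are sufficiently close have tangent planes separated by a fixed positive distance. With probability tending to one, the samples are $o(\rho)$-dense in $\mathcal M$.

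At a kept node, the neighbors on its own sheet contain $d$ almost orthogonal displacements of length about $\rho/2$. Each is within $O(\rho^2)$ of the true tangent plane and within $\rho^{7/4}$ of $P_i$. So the error in $P_i$ is $O(\rho^{3/4})$. For large $n$, the edge test therefore keeps exactly the edges whose kept endpoints lie on the same local sheet.

A node whose $\rho$-ball meets no other sheet has PCA error $O(\rho)$ and is kept. Near each pair of points with the same image, some smooth function on $\mathbb R^p$ vanishes on the second sheet and has nonzero differential along the first. Finitely many such neighborhoods cover all these pairs. Hence the discarded nodes lie within $O(\rho)$ of finitely many smooth hypersurface patches in $\mathcal M$.

Choose $\rho\ll r\ll\varepsilon$. This exceptional set occupies a fraction $O(\rho/r)$ of each cell of size $r$. By Chernoff's bound, (11) holds on $\mathcal M$ with $\pi_n$ taking values in the kept nodes. In particular, their fraction tends to one.

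The computation leading to (14) now has error $O(\rho^{3/2}+\rho^{3/4}\varepsilon+\varepsilon^2)=o(\varepsilon)$, which is all that Steps 4–7 require. These steps apply to $\mathcal M$ with $\Sigma=Z=\emptyset$. ∎
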